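# The Price of Convergence in Generation from Noisy Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman and Raman (2025) construct generators that are not told how many of their examples are noisy, yet stop making mistakes by a deadline that depends on this number. We show that such a guarantee forces a generator to make many more mistakes, and we determine how many. Our lower bounds hold on classes for which a generator without the guarantee makes at most one mistake per noisy example. For classes whose Noisy Closure dimension at noise level one is at most $k$, the worst-case trade-off between mistakes ($\rho$ per noisy example) and sample complexity ($\sigma$ per noisy example) is exactly $(k-1)/\rho+1/\sigma=1$. For classes of $q$ hypotheses, keeping to $\rho$ mistakes per noisy example costs $(1+o(1))\,q\rho/(\rho-1)$ samples per noisy example in the worst case, even when $O(\log q)$ would otherwise suffice. For non-uniform generation the loss is total. On one class, every generator that meets a deadline in the presence of a *single* noisy example can be made wrong with probability tending to one, while its examples are noisy with probability tending to zero.

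## 1 Introduction

In the model of Kleinberg and Mullainathan (2024), a generator watches a stream of positive examples of an unknown hypothesis and must eventually produce new positive examples. Raman and Raman (2025) let an adversary insert $n$ negative examples into the stream. They ask for a *noise-dependent* generator: one that does not know $n$, but is perfect after a deadline depending only on $n$ (uniform) or on $n$ and the hypothesis (non-uniform). Their results suggest that ignorance of $n$ is harmless. For example, one generator is perfect after about $\mathrm{NC}_n(\mathcal H)$ examples for every $n$ at once, where $\mathrm{NC}_n$ is the Noisy Closure dimension, and no generator does better even if it is told $n$.

A deadline says nothing about the outputs that precede it. Suppose that any one positive example determines infinitely many others. Then a generator can simply imitate the latest example. It has no deadline, since noise may arrive late, but it makes at most $n$ mistakes. Can the guarantees of Raman and Raman be strengthened so that their generators are also about this accurate? We show that they cannot. Imitation is available on every class used in our lower bounds.

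**(1)** We find the exact trade-off for uniform noise-dependent generation.

> **Theorem (Informal).** For each $k\ge3$ there is a countable class with $\mathrm{NC}_n=kn$ on which every uniform noise-dependent generator can be forced to make $(k-1-o(1))n$ mistakes, however late its deadlines are. With deadlines $\sigma n$, the factor $k-1$ rises to $(k-1)\sigma/(\sigma-1)$. These bounds are attained on every class with $\mathrm{NC}_1\le k$.

**(2)** For a class of $q$ hypotheses, Raman and Raman obtain the deadline $qn+O(1)$. This can be far above $\mathrm{NC}_n$. We show that the factor $q$ is nevertheless needed by generators that make few mistakes.

> **Theorem (Informal).** Fix $\rho>1$. Every class of $q$ hypotheses has a generator with $\rho n+O(1)$ mistakes and deadline $\frac{\rho}{\rho-1}qn+O(1)$. The factor $\frac{\rho}{\rho-1}q$ is asymptotically optimal, even for classes with $\mathrm{NC}_n=O(n\log q)$.

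**(3)** For non-uniform noise-dependent generation, the gap is as large as it can be.

> **Theorem (Informal).** There is a non-uniformly noise-dependent generatable class on which every generator with a deadline for each hypothesis at noise level one has accuracy tending to $0$ under noise of vanishing rate. On the same stream, imitation has accuracy tending to $1$.

The lower bounds have a common source. In our classes, examples are monotone Boolean functions, and each output must be a $k$-wise intersecting function. A deadline forces the output to accept every set that omits only a few of the observed coordinates. This makes the function highly intersecting, and a highly intersecting function rejects almost every set that omits a moderate fraction of the coordinates.

### 1.1 Related Work

**Generation from Noisy Examples.** Uniform and non-uniform generation were formalized by Li, Raman and Tewari (2025). Following Raman and Raman (2025), Bai, Panigrahi and Zhang (2026) separated the finite noise levels for generation in the limit. A. Li and I. Zhang (2026) showed that these levels coincide for uniform and non-uniform generation. In particular, a class is uniformly noise-dependent generatable exactly when $\mathrm{NC}_1$ is finite, so our first theorem covers all such classes. Mehrotra, Velegkas, Yu and Zhou (2025) showed that countable classes tolerate noise of vanishing rate, and Butoi and Cotterell (2026) studied sample complexity at a known noise level. In work on privacy, Wang and Ye (2026) used a Helly number to show that closures stay infinite when a constant fraction of the sample is discarded. Our Lemma B.1 is a variant of their argument. These works measure when mistakes stop, and we also count them.

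**Counting Mistakes.** The closest work is that of Kleinberg, Peale and Reingold (2026), who ask whether few mistakes are compatible with an early last mistake. Without noise, they show that a finite class admits the optimal deadline together with at most $\log_2 q$ mistakes, and that countable classes exhibit a trade-off in the index of the target. S. Li and P. Zhang (2026) determine that trade-off on a family of examples. With noise, Kleinberg et al. bound the number of mistakes on a finite class by, for instance, $2(n+\log_2q)$. Li, Raman and Tewari (2026) characterize the optimal regret against arbitrary streams when no deadline is required. To our knowledge, no conflict between mistakes and deadlines as functions of the noise level was known. Our second theorem shows that the compatibility for finite classes fails by an exponential factor once the noise level is unknown.

**Intersecting Families.** Multiply intersecting families with large common intersections have exponentially small measure, by Frankl's random walk method (Frankl, 1987; Frankl and Tokushige, 2018). That literature also uses the device of spending some of the $k$ sets to enlarge the intersection of the others. Lemma 2.4 is a bound of Frankl's type, which we prove by a coupling in the style of Marton (1996).

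## 2 Preliminaries

Let $\mathcal X$ be countably infinite and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. Every $h\in\mathcal H$ is assumed to have infinite support $\operatorname{supp}(h)$. Write $[m]=\{1,\dots,m\}$. For a finite set $S\subseteq\mathcal X$, put
$$\mathcal H(S;n)=\{h\in\mathcal H:|S\setminus\operatorname{supp}(h)|\le n\},\qquad \langle S\rangle_n=\bigcap_{h\in\mathcal H(S;n)}\operatorname{supp}(h).$$
The *Noisy Closure dimension* $\mathrm{NC}_n(\mathcal H)$ is the supremum of $|S|$ over all $S$ with $\mathcal H(S;n)\ne\emptyset$ and $\langle S\rangle_n$ finite, or $0$ if there is no such $S$. The *Closure dimension* is $\mathrm C(\mathcal H)=\mathrm{NC}_0(\mathcal H)$.

### 2.1 Deadlines and Mistakes

A *stream* is an infinite sequence $x_1,x_2,\dots$ of distinct examples. An example is *noisy* for $h$ if it lies outside $\operatorname{supp}(h)$. A generator $\mathcal G$ is a deterministic map from finite sequences to examples. It makes a *mistake* in round $t$ if $\mathcal G(x_{1:t})\notin\operatorname{supp}(h)\setminus\{x_1,\dots,x_t\}$.

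**Definition 2.1 (Deadlines and Mistake Bounds).** Consider all streams with at most $n$ noisy examples for $h$. Let $T_{\mathcal G}(h,n)$ be the least $t_0$ such that $\mathcal G$ makes no mistake in any round $t\ge t_0$ of any such stream, or $\infty$ if there is none. Let $M_{\mathcal G}(h,n)$ be the supremum of the number of mistakes on such a stream. Let $T_{\mathcal G}(n)$ and $M_{\mathcal G}(n)$ be the suprema of these quantities over $h\in\mathcal H$, and set
$$\sigma(\mathcal G)=\limsup_{n\to\infty}\frac{T_{\mathcal G}(n)}n,\qquad \rho(\mathcal G)=\limsup_{n\to\infty}\frac{M_{\mathcal G}(n)}n.$$
The generator is *uniform noise-dependent* if every $T_{\mathcal G}(n)$ is finite. It is *non-uniform noise-dependent* if every $T_{\mathcal G}(h,n)$ is finite.

These are the notions of Raman and Raman (2025). They permit repeated examples and count distinct ones, which is equivalent because a generator can discard repeats.

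Any finite sequence of distinct examples can be continued by listing the rest of $\operatorname{supp}(h)$. We use this freely: bounds on $T$ and $M$ apply to any prefix with at most $n$ noisy examples. It also shows that $T$ and $M$ are unchanged if the stream must contain the whole support.

Suppose that $\mathrm C(\mathcal H)=0$. The *imitating generator* outputs an unseen element of the infinite set $\langle\{x_t\}\rangle_0$, or any example if $x_t$ lies in no support. It is correct whenever $x_t$ is not noisy, so it has $M(n)\le n$.

### 2.2 Classes of Intersecting Functions

Let $\mathbb F$ be the countable set of non-constant monotone functions $f:2^{\mathbb N}\to\{0,1\}$ that depend on finitely many coordinates. We say that $f$ *accepts* $A$ if $f(A)=1$, and *rejects* $A$ otherwise. Let $\mathbb F_k$ consist of those $f$ for which any $k$ accepted sets, not necessarily distinct, have a common element. Then $\mathbb F_2\supseteq\mathbb F_3\supseteq\cdots$, and the function $e_i(A)=\mathbf 1\{i\in A\}$ lies in every $\mathbb F_k$.

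Our example space is $\mathcal X=\mathbb F\times\mathbb N$, and we call $(f,j)$ a *copy* of $f$. For nonempty $A\subseteq\mathbb N$ and $k\ge2$, define $h_{A,k}$ by
$$\operatorname{supp}(h_{A,k})=\{f\in\mathbb F_k:f(A)=1\}\times\mathbb N.$$
A copy of $e_i$ is noisy for $h_{A,k}$ exactly when $i\notin A$. Put
$$\mathcal H_k=\{h_{A,k}:A\text{ finite and nonempty}\},\qquad \mathcal H_\infty=\{h_{A,k}:A\text{ nonempty},\ k\ge2\}.$$
A support that contains one copy of $f$ contains all of them. Hence these classes, and all their subclasses, have Closure dimension $0$.

**Lemma 2.2 (Voting).** *Let $f_1,\dots,f_m\in\mathbb F_k$ and $0\le a<m/k$. Let $g$ accept $A$ if and only if at most $a$ of the $f_i$ reject $A$. Then $g\in\mathbb F_k$.*

*Proof.* The function $g$ is monotone, depends on finitely many coordinates, rejects $\emptyset$ and accepts $\mathbb N$. Given $k$ sets accepted by $g$, at most $ka<m$ of the $f_i$ reject one of them. Some $f_i$ therefore accepts all of them, so they have a common element. ∎

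**Lemma 2.3.** *We have $\mathrm{NC}_n(\mathcal H_k)=kn$, and every subclass of $\mathcal H_k$ has $\mathrm{NC}_n\le kn$. Every generator for $\mathcal H_k$ has $T_{\mathcal G}(n)>kn$.*

*Proof.* Let $|S|>kn$ and $\mathcal H_k(S;n)\neq\emptyset$. Say that $z$ examples of $S$ are copies of functions outside $\mathbb F_k$. These are noisy for every hypothesis, so $z\le n$. Apply Lemma 2.2 to the other $|S|-z>k(n-z)$ examples with $a=n-z$. All copies of the resulting $g$ lie in $\langle S\rangle_n$, which is thus infinite. Passing to a subclass only enlarges closures.

Conversely, let $n\ge1$, let $S$ contain one copy of each of $e_1,\dots,e_{kn}$, and split $[kn]$ into sets $J_1,\dots,J_k$ of size $n$. The $k$ hypotheses $h_{[kn]\setminus J_i,k}$ lie in $\mathcal H_k(S;n)$, and no example lies in all their supports. So $\langle S\rangle_n=\emptyset$, and any output after seeing $S$ is a mistake for one of them. ∎

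A *$\delta$-thinning* of a set is a random subset that omits each element independently with probability $\delta$. The following lemma is proved in Appendix A.

**Lemma 2.4 (Measure of Intersecting Families).** *Let $\mathcal A$ be a family of subsets of a $t$-element set such that any $r$ members, not necessarily distinct, share at least $s$ elements. Let $\delta\in(0,1)$ and $\beta\ge0$ satisfy $\gamma:=r\delta+\beta-1>0$. Then a $\delta$-thinning of the ground set belongs to $\mathcal A$ with probability at most $\exp(-8\gamma(s-\beta t)/r^2)$.*

## 3 Trade-offs between Deadlines and Mistakes

### 3.1 Uniform Noise-dependent Generators

**Theorem 3.1 (Exact Trade-off for Uniform Generators).** *Let $k\ge3$, with the convention $1/\infty=0$.*

1. *Every uniform noise-dependent generator $\mathcal G$ for $\mathcal H_k$ satisfies*
$$\frac{k-1}{\rho(\mathcal G)}+\frac1{\sigma(\mathcal G)}\le1.$$
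2. *For every $\sigma\in[k,\infty]$, every class with $\mathrm{NC}_1(\mathcal H)\le k$ has a uniform noise-dependent generator with $\sigma(\mathcal G)\le\sigma$ and $\rho(\mathcal G)\le(k-1)/(1-1/\sigma)$.*

The generator in Theorem 3.3 of Raman and Raman (2025) has $\sigma=k$ on $\mathcal H_k$, and hence $\rho=k$. In the worst case it is wrong in almost every round before its deadline. Postponing the deadlines, by any amount, lowers $\rho$ only to $k-1$. Abandoning them lowers it to $1$.

The conflict comes entirely from not knowing $n$. A generator that knows $n$ can imitate for $kn$ rounds and then play from the closure at level $n$. It has the optimal deadline and makes at most $n$ mistakes.

We prove part 1 here and part 2 in Appendix B.

*Proof of part 1.* Write $\sigma=\sigma(\mathcal G)$, which is at least $k$ by Lemma 2.3. Fix $\delta$ with $(1-1/\sigma)/(k-1)<\delta<1$. If $\sigma=\infty$, put $\beta=0$. Otherwise choose $\beta\in(0,1/\sigma)$ close enough to $1/\sigma$ that
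$$\gamma=(k-1)\delta+\beta-1>0.$$
This inequality also holds in the first case.

For large $t$, let $a_t$ be the largest $n<t$ with $T_{\mathcal G}(n)\le t$. Then $a_t\to\infty$, and $\liminf a_t/t\ge1/\sigma$. In both cases, $a_t-\beta t\to\infty$.

Present the stream $x_t=(e_t,1)$, and let the output in round $t$ be a copy of $f_t$. For $J\subseteq[t]$ with $|J|\le a_t$, only $|J|$ of the first $t$ examples are noisy for $h_{[t]\setminus J,k}$. The deadline therefore gives
$$f_t\in\mathbb F_k\qquad\text{and}\qquad f_t([t]\setminus J)=1\ \text{ whenever }|J|\le a_t.\tag{1}$$

Let $\mathcal A_t$ be the family of sets $R\subseteq[t]$ such that $f_t$ accepts $R\cup\{t+1,t+2,\dots\}$. Any $k-1$ members of $\mathcal A_t$ share more than $a_t$ elements. Indeed, if their intersection $J$ had at most $a_t$ elements, then the corresponding $k-1$ accepted sets and $[t]\setminus J$ would have no common element, contradicting (1). By Lemma 2.4, the probability $\varphi_t$ that a $\delta$-thinning of $[t]$ lies in $\mathcal A_t$ tends to $0$.

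Fix $\delta'>\delta$. For large $n$, let $m=\lfloor n/\delta'\rfloor$ and let $A$ be a $\delta$-thinning of $[m]$. If $t\le m$ and $f_t(A)=1$, then $A\cap[t]\in\mathcal A_t$ by monotonicity. So the expected number of such rounds is at most $\sum_{t\le m}\varphi_t=o(m)$.

By Markov's inequality and the law of large numbers, some nonempty $A$ omits at most $n$ elements of $[m]$ and is accepted in only $o(m)$ of the first $m$ rounds. The target $h_{A,k}$ shows that $M_{\mathcal G}(n)\ge(1-o(1))n/\delta'$. Now let $\delta$ and $\delta'$ decrease to $(1-1/\sigma)/(k-1)$. ∎

### 3.2 Finite and Countable Classes

On a countable class, a generator can come close to one mistake per noisy example if its deadlines may depend on the hypothesis. The next lemma is proved in Appendix C.

**Lemma 3.2 (Few Mistakes with Late Deadlines).** *Let $\mathcal H=\{h_1,h_2,\dots\}$ be finite or countable, let $\rho>1$, and let $w_i>0$ satisfy $\sum_iw_i\le1-1/\rho$. There are a generator $\mathcal G$ and constants $c_i$ such that, for all $i$ and $n$,*
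$$T_{\mathcal G}(h_i,n)\le n/w_i+c_i,\qquad M_{\mathcal G}(h_i,n)\le\rho n+c_i.$$

For $q$ hypotheses, equal weights give $\sigma(\mathcal G)\le q\rho/(\rho-1)$. This resembles the bound $\mathrm{NC}_n\le qn+O(1)$ in the proof of Corollary 3.4 of Raman and Raman (2025). One might hope to replace $qn$ by a multiple of $\mathrm{NC}_n$. The next theorem rules this out, and shows that even the leading constant is right.

**Theorem 3.3 (Exponential Gap for Finite Classes).** *For all $\rho>1$ and $\varepsilon>0$ there is $K$ such that the following holds for all large $q$. There is a class $\mathcal H$ with $|\mathcal H|\le q$, $\mathrm C(\mathcal H)=0$ and $\mathrm{NC}_n(\mathcal H)\le Kn\log q$ for all $n$, on which every generator with $\rho(\mathcal G)\le\rho$ has*
$$\sigma(\mathcal G)\ge(1-\varepsilon)\frac{\rho}{\rho-1}\,q.$$

*Proof.* **The class.** Fix an integer $L>\max\{2\rho,4/\varepsilon\}$. Put
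$$\ell=\lceil4L^2\ln q\rceil,\qquad m=q-1-2L\ell,\qquad k=2L\ell+L.$$
There are words $u_1,\dots,u_m\in[2L]^\ell$ such that any two agree in at most $\ell/L$ positions. Indeed, by Hoeffding's inequality, two independent uniform words violate this with probability at most $e^{-\ell/(2L^2)}\le q^{-2}$, and there are fewer than $q^2$ pairs.

For $(j,v)\in[\ell]\times[2L]$, define the *block* $D_{j,v}=\{i\in[m]:u_i(j)=v\}$. We count blocks by their indices $(j,v)$. Each $i\in[m]$ lies in exactly $\ell$ blocks. Any $L$ elements of $[m]$ together meet at least
$$L\ell-\binom L2\frac{\ell}{L}\ \ge\ \frac{L\ell}2\tag{2}$$
blocks.

Let $\Omega=[m+1]$. Let $\mathcal H$ consist of the hypotheses $h_{\Omega\setminus D,k}$, where $D$ is a block or a one-element subset of $\Omega$. Then $|\mathcal H|\le q$ and $\mathrm C(\mathcal H)=0$. Lemma 2.3 gives $\mathrm{NC}_n(\mathcal H)\le kn$, and $k=O(\log q)$.

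**The stream.** Let $b\ge0$ be the largest integer with
$$(\rho-1)b<m(1-2\rho/L),\tag{3}$$
and let $p=m+b$. For large $q$,
$$p\ \ge\ m\Big(1-\frac2L\Big)\frac\rho{\rho-1}-1\ \ge\ (1-\varepsilon)\frac\rho{\rho-1}\,q.$$
Suppose for a contradiction that $\rho(\mathcal G)\le\rho$ and $\sigma(\mathcal G)<p$. Present a stream in periods of length $p$. Each period contains one new copy of each of $e_1,\dots,e_m$, and $b$ new copies of $e_{m+1}$. Let the output in round $t$ be a copy of $f_t$.

For $i\in[m]$, at most $\lceil t/p\rceil$ of the first $t$ examples are noisy for $h_{\Omega\setminus\{i\},k}$. Since $\sigma(\mathcal G)<p$, we have $T_{\mathcal G}(\lceil t/p\rceil)\le t$ for all large $t$. For such $t$, the function $f_t$ lies in $\mathbb F_k$ and accepts $\Omega\setminus\{i\}$ for every $i\in[m]$.

**Counting mistakes.** We claim that each such $f_t$ either rejects $\Omega\setminus\{m+1\}$ or rejects the complements in $\Omega$ of at least $L\ell/2$ blocks. Suppose that neither holds. Let $U$ be the set of $i\in[m]$ such that every block containing $i$ has a rejected complement. By (2), $|U|<L$. Consider the following accepted sets:

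- the set $\Omega\setminus\{m+1\}$;
- all accepted complements of blocks;
- the sets $\Omega\setminus\{i\}$ for $i\in U$.

There are at most $1+2L\ell+(L-1)=k$ of them, and they have no common element. This contradicts $f_t\in\mathbb F_k$ and proves the claim.

The first $N$ periods contain $bN$ noisy examples for $h_{\Omega\setminus\{m+1\},k}$, and $|D|N$ noisy examples for the hypothesis of a block $D$. The block sizes sum to $\ell m$. As $N\to\infty$, the claim gives
$$pN-O(1)\le M_{\mathcal G}(bN)+\frac2{L\ell}\sum_{j,v}M_{\mathcal G}(|D_{j,v}|N)\le\Big(\rho b+\frac{2\rho m}L\Big)N+o(N).$$
Thus $m+b\le\rho b+2\rho m/L$, contradicting (3). ∎

### 3.3 Non-uniform Noise-dependent Generators

Lemma 3.2 gives a countable class a non-uniform noise-dependent generator with at most $2n+O_h(1)$ mistakes. On the uncountable class $\mathcal H_\infty$, no linear bound is possible, even with a constant that depends on $h$.

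**Theorem 3.4 (Collapse under Vanishing Noise).** *The class $\mathcal H_\infty$ has Closure dimension $0$ and is non-uniformly noise-dependent generatable. Let $\mathcal G$ be any generator with $T_{\mathcal G}(h,1)<\infty$ for every $h\in\mathcal H_\infty$. Then the following hold.*

1. *There are a fixed stream and a random target $h\in\mathcal H_\infty$ such that, as $t\to\infty$,*
$$\Pr[x_t\text{ is noisy}]\to0\qquad\text{and}\qquad\Pr[\mathcal G\text{ makes a mistake in round }t]\to1.$$
2. *There is a fixed $h\in\mathcal H_\infty$ such that, for every $\varepsilon>0$ and infinitely many $t$, some stream with at most $\varepsilon t$ noisy examples in total causes at least $(1-\varepsilon)t$ mistakes in the first $t$ rounds. In particular, $\limsup_nM_{\mathcal G}(h,n)/n=\infty$.*
3. *$M_{\mathcal G}(0)=\infty$. That is, the number of mistakes is unbounded over the class even on streams without noise.*

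In the same three situations, the imitating generator errs with probability tending to $0$, makes at most $\varepsilon t$ mistakes, and makes no mistakes, respectively.

Without a common deadline, statement (1) is no longer available. We recover a form of it by a diagonal argument in the spirit of the locking sequences of Blum and Blum (1975). For $c\ge0$, let $x^c$ be the stream $x^c_t=(e_{c+t},1)$, and let $B^c_t=\{c+1,\dots,c+t\}$.

**Lemma 3.5 (Locking).** *Let $\mathcal G$ be as in Theorem 3.4. There are $c\ge0$ and $P\subseteq[c]$ such that, for all large $t$, the function output by $\mathcal G$ in round $t$ of $x^c$ accepts $P\cup(B^c_t\setminus\{b\})$ for every $b\in B^c_t$.*

*Proof.* Suppose that every pair $(c,P)$ fails. Start with $c_0=0$ and $P_0=\emptyset$. Given $c=c_{i-1}$ and $P_{i-1}\subseteq[c]$, failure provides $t_i>i$ and $b\in B^c_{t_i}$ such that the function $g_i$ output in round $t_i$ of $x^c$ rejects
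$$P_i:=P_{i-1}\cup(B^c_{t_i}\setminus\{b\}).$$
Choose $c_i\ge c+t_i$ so large that $g_i$ depends only on coordinates in $[c_i]$.

Let $A=\bigcup_iP_i$, which is nonempty. Since $A\cap[c_i]=P_i$, each $g_i$ rejects $A$. Exactly one of the first $t_i$ examples of $x^{c_{i-1}}$ is noisy for $h_{A,2}$. Hence $T_{\mathcal G}(h_{A,2},1)>t_i$ for every $i$, a contradiction. ∎

*Proof of Theorem 3.4.* **Generatability.** The Closure dimension was computed in Section 2.2. Define the *level* of a copy of $f$ as the supremum of the $k$ with $f\in\mathbb F_k$, or $1$ if $f\notin\mathbb F_2$.

In round $t$, put $m=\lceil t/2\rceil$ and $a=\lfloor\sqrt m\rfloor-1$. Select $m$ observed examples of highest level. Let $g\in\mathbb F$ accept a set if and only if at most $a$ of their functions reject it, and output an unseen copy of $g$.

Let the target be $h_{A,k}$, with at most $n$ noisy examples. Beyond a round that depends only on $k$ and $n$, we have $t\ge2n$ and $n\le a<m/k$. At least $m$ observed examples are then positive, and so have level at least $k$. Thus every selected example has level at least $k$, and $g\in\mathbb F_k$ by Lemma 2.2. At most $n\le a$ selected functions reject $A$, so $g(A)=1$ and the output is correct.

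**Setup for the lower bounds.** Take $c$ and $P$ from Lemma 3.5. Write $B_t=B^c_t$ and $B=\{c+1,c+2,\dots\}$, and let $f_t$ be the function output in round $t$ of $x^c$. This stream has no noise for any $h_{B,k}$. Consequently:

- **(i)** For each fixed $k$, we have $f_t\in\mathbb F_k$ for all large $t$.
- **(ii)** There is $t_0$ such that, for all $t\ge t_0$, the function $f_t$ accepts $B$ and accepts $P\cup(B_t\setminus\{b\})$ for every $b\in B_t$.

**Part 3.** The $t+1$ sets in (ii) have no common element, so $f_t\notin\mathbb F_{t+1}$ for $t\ge t_0$. For the target $h_{B,k}$, every round $t$ with $t_0\le t<k$ is therefore a mistake. Now let $k\to\infty$.

**Part 1.** Let $\mathcal A_t$ be the family of sets $R\subseteq B_t$ such that $f_t$ accepts $R\cup(B\setminus B_t)$. Fix $r,s\ge1$, and let $t\ge t_0$ be large enough that $f_t\in\mathbb F_{r+s}$. We claim that any $r$ members of $\mathcal A_t$ share more than $s$ elements.

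Otherwise their intersection lies in a nonempty set $Z\subseteq B_t$ with $|Z|\le s$. The corresponding $r$ accepted sets then intersect inside $Z\cup(B\setminus B_t)$. The accepted sets $P\cup(B_t\setminus\{b\})$, for $b\in Z$, intersect in $P\cup(B_t\setminus Z)$. These two intersections are disjoint, contradicting $f_t\in\mathbb F_{r+s}$.

Let $\varphi_t(\delta)$ be the probability that a $\delta$-thinning of $B_t$ lies in $\mathcal A_t$. Given $\delta\in(0,1)$, choose $r>1/\delta$ and apply Lemma 2.4 with $\beta=0$. By (i), we may take $s$ arbitrarily large as $t$ grows, so $\varphi_t(\delta)\to0$. This holds for every fixed $\delta$. Hence there is a non-increasing sequence $\delta_t\in(0,1/2]$ that tends to $0$ slowly enough that $\varphi_t(\delta_t)\to0$.

Let $A\subseteq B$ omit each $c+t$ independently with probability $\delta_t$. Almost surely $A$ is nonempty, and we take the target $h_{A,2}$. The example $x^c_t$ is noisy with probability $\delta_t$. If round $t$ is not a mistake, then $f_t(A)=1$, and so $A\cap B_t\in\mathcal A_t$. The family $\mathcal A_t$ is closed upward, and each element of $B_t$ is omitted with probability at least $\delta_t$. This event therefore has probability at most $\varphi_t(\delta_t)$, which tends to $0$.

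**Part 2.** In the same experiment, let $Y_t$ be the number of noisy examples plus the number of correct outputs in the first $t$ rounds. Part 1 gives $\mathbb E[Y_t]/t\to0$. By Fatou's lemma, $\liminf_tY_t/t=0$ almost surely. Fix a nonempty $A$ with this property. Whenever $Y_t\le\varepsilon t$, stop the stream after round $t$ and continue it with the remaining positive examples of $h_{A,2}$. ∎

## 4 Discussion and Open Questions

The generators of Raman and Raman (2025) adapt to an unknown noise level at no cost in sample complexity. We have shown that the cost appears in the number of mistakes, and that it cannot be removed by a better design. Our lower bounds concern deterministic generators, as in their model. They do not apply to randomized generators that may miss a deadline with small probability.

**Finite Classes of Bounded Dimension.** Theorem 3.3 uses classes with $\mathrm{NC}_1=O(\log q)$. Can the deadline of a generator with $\rho$ mistakes per noisy example be forced to be of order $qn$ when $\mathrm{NC}_1$ is bounded in terms of $\rho$ alone?

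**The Trade-off for a Given Class.** Theorems 3.1 and 3.3 are exact in the worst case over classes. It remains open to describe the attainable pairs $(\sigma,\rho)$ for an individual class by a combinatorial dimension.

## Appendix A. Proof of Lemma 2.4

Take the ground set to be $[t]$. Let $\mu$ be the probability in question, and assume that $\mu>0$. Let $\nu$ be the law of the $\delta$-thinning conditioned on lying in $\mathcal A$. The relative entropy of $\nu$ with respect to the unconditioned law is $\ln(1/\mu)$.

We construct random sets $R_1,\dots,R_r$ one coordinate at a time. At coordinate $i$, let $p_{ij}$ be the conditional probability under $\nu$ that $i$ is omitted, given that the intersection with $[i-1]$ equals $R_j\cap[i-1]$. Lay arcs of lengths $p_{i1},\dots,p_{ir}$ end to end on a circle of circumference $1$. Draw a fresh uniform point of the circle, and omit $i$ from $R_j$ exactly when the point lies in the $j$th arc. Each $R_j$ has law $\nu$. Given the past, $i$ belongs to all $r$ sets with probability $\max\{0,1-\sum_jp_{ij}\}$.

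Let $d(p)$ be the relative entropy of $\mathrm{Bernoulli}(p)$ with respect to $\mathrm{Bernoulli}(\delta)$. Pinsker's inequality gives $d(p)\ge2(\delta-p)^2$. Suppose that $u:=1-\sum_jp_{ij}-\beta$ is positive. Then $\sum_j(\delta-p_{ij})=\gamma+u$, and by Cauchy–Schwarz,
$$\sum_jd(p_{ij})\ge\frac{2(\gamma+u)^2}{r}\ge\frac{8\gamma u}r.$$
Whatever the sign of $u$, it follows that
$$\max\Big\{0,\,1-\sum_jp_{ij}\Big\}\le\beta+\frac r{8\gamma}\sum_jd(p_{ij}).$$
By the chain rule, $\sum_i\mathbb E\,d(p_{ij})=\ln(1/\mu)$ for each $j$. Every $R_j$ belongs to $\mathcal A$, so
$$s\le\mathbb E\,|R_1\cap\dots\cap R_r|\le\beta t+\frac{r^2}{8\gamma}\ln\frac1\mu.$$
Rearranging proves the lemma. ∎

## Appendix B. Proof of Part 2 of Theorem 3.1

We need a Helly-type statement, adapted from Wang and Ye (2026).

**Lemma B.1.** *Let $\mathrm{NC}_1(\mathcal H)\le k$. Let $\mathcal S$ be a nonempty finite family of finite sets, each contained in some support. Suppose that, for each $j\in[k]$, any $j$ members of $\mathcal S$ share more than $k-j$ examples. Then $\bigcap_{S\in\mathcal S}\langle S\rangle_0$ is infinite.*

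*Proof.* Otherwise, choose a minimal subfamily $S_1,\dots,S_j$ whose closures have finite intersection. Here $j\ge1$, with the empty intersection read as $\mathcal X$. By minimality, for each $i$ there is a point $y_i$ that lies in $\langle S_l\rangle_0$ for all $l\ne i$, but not in $\langle S_i\rangle_0$. These points are distinct and lie outside $Z=S_1\cap\dots\cap S_j$.

The set $W=Z\cup\{y_1,\dots,y_j\}$ has more than $k$ elements, either because $j>k$ or because $|Z|>k-j$. Any support containing $S_i$ contains $W\setminus\{y_i\}$. Thus $\mathcal H(W;1)$ is nonempty, and $\langle W\rangle_1\subseteq\bigcap_i\langle S_i\rangle_0$ is finite. This contradicts $\mathrm{NC}_1(\mathcal H)\le k$. ∎

**The generator.** In rounds $t<k$, output anything. For $t\ge k$, set
$$a_t=\begin{cases}\lfloor(t-k)/\sigma\rfloor,&\sigma<\infty,\\ \lfloor\sqrt{t-k}/k\rfloor,&\sigma=\infty,\end{cases}\qquad\qquad b_t=\frac{t-k-a_t}{k-1}.$$
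Then $0\le a_t\le(t-k)/k\le b_t$. Let $\mathcal S_t$ consist of the subsets of $\{x_1,\dots,x_t\}$ that lie in some support and satisfy at least one of two conditions:

- **(A)** the subset omits at most $a_t$ of the $t$ examples;
- **(B)** the subset omits at most $b_t$ of them and contains $x_t$.

Any $j\le k-1$ members share at least $t-(k-1)b_t\ge k$ examples. Among any $k$ members, either all satisfy (B) and share $x_t$, or one satisfies (A) and they share at least $t-a_t-(k-1)b_t=k$ examples. Lemma B.1 therefore applies when $\mathcal S_t\neq\emptyset$, and the generator outputs an unseen element of $\bigcap_{S\in\mathcal S_t}\langle S\rangle_0$. If $\mathcal S_t$ is empty, it outputs anything.

**The deadline.** Fix a target and a stream with at most $n$ noisy examples, of which $n_t$ occur in the first $t$ rounds. The output is correct whenever the set of positive examples seen so far belongs to $\mathcal S_t$. In particular, it is correct if $n_t\le a_t$. This holds for all $t\ge\sigma n+k$ when $\sigma<\infty$, and for all $t\ge k^2n^2+k$ when $\sigma=\infty$.

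**The mistakes.** Let $\tau$ be the last round $t\ge k$ with $n_t>b_t$, and let $\tau=k$ if there is none. This is well defined because $b_t\to\infty$. In either case,
$$\tau-k-a_\tau\le(k-1)n_\tau.\tag{4}$$
After round $\tau$, condition (B) shows that a mistake can occur only when $x_t$ is noisy. So there are at most $\tau+n-n_\tau$ mistakes in all.

If $\sigma<\infty$, put $\rho=(k-1)/(1-1/\sigma)\ge1$. Then (4) gives $\tau\le\rho n_\tau+k$, and there are at most $\rho n+k$ mistakes.

If $\sigma=\infty$, then (4) and $a_\tau\le(\tau-k)/k$ give $\tau-k\le kn$. Hence $a_\tau\le\sqrt n$. Using (4) again, there are at most $(k-1)n+\sqrt n+k$ mistakes. ∎

## Appendix C. Proof of Lemma 3.2

The idea is to imitate a past example that all hypotheses with little noise agree on, while using no kind of example too often. The use of summable noise thresholds follows Mehrotra et al. (2025).

An *$i$-cell* is a maximal set of examples on which each of $h_1,\dots,h_i$ is constant. The only $0$-cell is $\mathcal X$, and there are at most $2^i$ $i$-cells. For $i\ge1$, call an $i$-cell *bad* if it is finite or disjoint from $\operatorname{supp}(h_i)$, and call its elements *$i$-bad*. Let $m_i$ be the total size of the finite $i$-cells. A stream with at most $n$ noisy examples for $h_i$ has at most $n+m_i$ examples that are $i$-bad.

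**The generator.** In round $t$, let $d=\min\{t,|\mathcal H|\}$. An index $i\le d$ is *trusted* if at most $w_it$ of $x_1,\dots,x_t$ are $i$-bad. An observed example is *eligible* if it is not $i$-bad for any trusted $i$. At least $t(1-\sum_iw_i)\ge t/\rho$ examples are eligible.

The generator selects an eligible example $y_t$ as follows. Define the *surplus* of $Q\subseteq\mathcal X$ as
$$\rho\cdot\#\{\text{eligible examples in }Q\}-\#\{s<t:y_s\in Q\}.$$
Surplus is additive over disjoint sets, and the surplus of $\mathcal X$ is at least $t-(t-1)>0$. So there are nested sets $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_d$, where each $Q_i$ is an $i$-cell of positive surplus. Let $y_t$ be an eligible example in $Q_d$. Output an unseen element of the last infinite set in this chain.

If $i\le d$ and $y_t$ is not $i$-bad, then $Q_i$ is infinite and lies in $\operatorname{supp}(h_i)$. The output belongs to $Q_i$, so it is correct for $h_i$.

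**The deadline.** Let the target be $h_i$, with at most $n$ noisy examples. Once $t\ge\max\{i,(n+m_i)/w_i\}$, the index $i$ is trusted. Then $y_t$ is not $i$-bad, and the output is correct.

**The mistakes.** A mistake in a round $t\ge i$ requires $y_t$ to lie in a bad $i$-cell. Let $Q$ be such a cell, and suppose that it contains $N_Q$ examples of the stream. If $t\ge i$ and $y_t\in Q$, then $Q=Q_i$ has positive surplus. So fewer than $\rho N_Q$ earlier selections lie in $Q$. There are therefore at most $\rho N_Q+1$ such rounds. Summing over the bad $i$-cells gives
$$M_{\mathcal G}(h_i,n)\le i+\rho(n+m_i)+2^i.$$
Both bounds of the lemma follow with a suitable constant $c_i$. ∎
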